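# The Efficiency Bound for an Edge in High-dimensional Ising Models and the Sharp Cost of Composite Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Kolar [2016] build confidence intervals for an edge of an exponential family graphical model from the composite likelihood of its two endpoints. We determine how much shorter such intervals can be in Ising models where only the endpoints are required to be sparse. We assume eigenvalue and norm conditions, and that the model contains many more than $n^4$ nearly independent unbiased spins, where $n$ is the sample size. The optimal asymptotic variance is then that of the conditional likelihood of the endpoints given all other nodes. It can exceed the Cramér–Rao bound of the pairwise model by an arbitrary factor. The proof hides critical Curie–Weiss cliques among the observed nodes, where they imitate interactions of any fixed order. We also show that, at a non-edge of any exponential family graphical model, the composite likelihood variance is at most $9/8$ times the conditional likelihood variance. For an Ising edge of weight $\theta$, the sharp factor is $(e^{2|\theta|}+2)^2/\{4(e^{2|\theta|}+1)\}$.

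## 1 Introduction

An undirected graphical model records which variables remain dependent once all others are fixed. The length of a confidence interval for an edge determines how weak a dependence can be detected. We observe $n$ independent copies of $X=(X_1,\dots,X_p)$ with density

$$P_\theta(x)\propto\exp\Big\{\sum_j\theta_{jj}x_j+\sum_{j<k}\theta_{jk}x_jx_k+\sum_jC_j(x_j)\Big\},\tag{1}$$

and seek an interval for $\theta_{ab}$. The Ising model is the case $x\in\{\pm1\}^p$ and $C_j=0$.

The double selection estimator of Wang and Kolar [2016] uses only the conditional laws of $X_a$ and of $X_b$. It ignores the information in the distribution of the other nodes, and in fixed dimension this can inflate the variance by an arbitrary factor. One might therefore expect that their intervals can be shortened a great deal.

We show that in high-dimensional Ising models, under the conditions of Section 3, no procedure can use this information. We identify the optimal variance and attain it. Under the same conditions, an honest interval at a non-edge cannot improve on the sandwich interval of the composite likelihood by more than $1-\sqrt{8/9}\approx5.7\%$. We also find the corresponding sharp constant for every edge weight.

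**Related work.** Two lines of research are closest. The first concerns optimal inference in high dimensions. Ren et al. [2015] attain the Cramér–Rao bound in sparse Gaussian graphical models. They and Cai and Guo [2017] hide many weak coefficients to prove lower bounds on rates. Janková and van de Geer [2018] establish Cramér–Rao and Le Cam bounds for high-dimensional models. Van de Geer [2019] shows that sparsity can permit a variance below the inverse information. We find the opposite effect, in a regime where the rate is still $n^{-1/2}$, and we identify the bound that replaces the classical one. Unattainable information bounds in nonparametric models go back to Ritov and Bickel [1990].

The second line compares composite and full likelihoods [Besag, 1977, Liang and Jordan, 2008, Massam and Wang, 2015]. Koehler et al. [2023] control such losses through functional inequalities for the whole distribution. Our comparison involves only two nodes. It combines the Kantorovich inequality, familiar from least squares [Bloomfield and Watson, 1975], with the link between Gibbs sampling and maximal correlation [Liu et al., 1994].

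The lower bound also uses two known ideas. A critical mean-field magnet acts as one quartic spin [Simon and Griffiths, 1973], and latent units can represent higher-order interactions [Younes, 1996, Bresler et al., 2019]. Here the latent units are made from observed nodes, and the sample does not reveal that they exist.

**Notation.** We regard $\theta$ as a symmetric matrix with rows $\theta_j$. The standard normal distribution function is $\Phi$, and $z_*=\Phi^{-1}(1-\alpha/2)$. An interval is *honest* over a sequence of classes if the limit inferior of its minimal coverage is at least $1-\alpha$. Total variation distance is $\mathrm{TV}$, and $\|\cdot\|_{\max}$ is the largest absolute entry. Positive constants $c,C$ may change between lines.

## 2 Methodology

Let $Z=X_{\setminus ab}$ and $t=(X_aX_b,X_a,X_b)^T$. Collect the parameters involving $a$ or $b$ in $\vartheta\in\mathbb R^{2p-1}$, and define the $3\times(2p-1)$ matrix $D=D(Z)$ by

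$$D\vartheta=\Big(\theta_{ab},\ \theta_{aa}+\sum_{j\ne a,b}\theta_{aj}X_j,\ \theta_{bb}+\sum_{j\ne a,b}\theta_{bj}X_j\Big)^T.$$

Given $Z$, the pair $(X_a,X_b)$ follows an exponential family with statistic $T=D^Tt$ and log-partition function $\psi(D\vartheta)$. Its information matrix and the resulting variance for $\theta_{ab}$ are

$$H=\mathbb E\,[D^T\nabla^2\psi(D\vartheta)D],\qquad V_*=e_{ab}^TH^{-1}e_{ab}.$$

Let $L$ be the average of the negative log conditional likelihoods of nodes $a$ and $b$ for one observation, and let $Q=\mathbb E\nabla^2L$. Define

$$V_{\rm CL}=e_{ab}^TQ^{-1}\,\mathbb E[\nabla L\nabla L^T]\,Q^{-1}e_{ab},\qquad V_{\rm Hess}=e_{ab}^TQ^{-1}e_{ab}.$$

The sandwich variance $V_{\rm CL}$ is the population variance of the leading term in the expansion of Wang and Kolar [2016]. Their reported standard error estimates $V_{\rm Hess}$. Finally, $V_{\rm CR}$ denotes the $ab$ diagonal entry of the inverse Fisher information of (1).

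We now describe an interval for Ising models that attains $V_*$. Throughout, asymptotics are taken with

$$p\ge n,\qquad s\to\infty,\qquad s\log p=o(\sqrt n),\tag{2}$$

where $s$ is an upper bound on $\|\vartheta\|_0$. Let $B$ be a fixed bound on $\|\vartheta\|_1$. Choose $\omega\to\infty$ with $\omega^2s\log p=o(\sqrt n)$. Put $n_0=\lceil n/\omega\rceil$, $n_1=n-n_0$ and $\lambda=8\sqrt{\log p/n_0}$.

In the first step, compute a pilot estimate from the first $n_0$ observations:

$$\widetilde\vartheta\in\arg\min_{\|u\|_1\le B}\ \frac1{n_0}\sum_{i\le n_0}\{\psi(D_iu)-u^TT_i\}+\lambda\|u\|_1.$$

Write $\mathbb E_1$ for the average over the other $n_1$ observations, and let $\widetilde\Sigma_i=\nabla^2\psi(D_i\widetilde\vartheta)$. In the second step, find weights $w_i\in\mathbb R^3$ that solve

$$\widehat V=\min\ \mathbb E_1[w_i^T\widetilde\Sigma_iw_i]\quad\text{subject to}\quad\|\mathbb E_1[D_i^T\widetilde\Sigma_iw_i]-e_{ab}\|_\infty\le\lambda,\quad\max_i\|w_i\|_2\le\omega.\tag{3}$$

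In the third step, report

$$\check\theta_{ab}\pm z_*\sqrt{\widehat V/n_1},\qquad\check\theta_{ab}=\widetilde\vartheta_{ab}+\mathbb E_1\big[w_i^T\{t_i-\nabla\psi(D_i\widetilde\vartheta)\}\big].\tag{4}$$

This adapts the constructions of Javanmard and Montanari [2014] and Athey et al. [2018]. The odds-ratio weights $w_i=\widetilde\Sigma_i^{-1}(1,0,0)^T$ satisfy the first constraint exactly, so (3) is feasible for large $n$.

Here is the intuition for why (4) cannot be improved. To do better, a procedure must learn about $\theta_{ab}$ from the higher-order interactions that $a$ and $b$ induce among their neighbors. A critical clique of $n^2$ other nodes induces such interactions too. Given the collective state of the clique, each member has a bias of order only $n^{-1/2}$. A clique placed at random among many more than $n^4$ nodes is therefore invisible. Proposition 7 makes this precise.

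## 3 Theoretical Properties

Let $\mathcal M_n(B,\kappa)$ be the class of Ising models with $\|\vartheta\|_0\le s$, $\|\vartheta\|_1\le B$, $\max_j\|\theta_j\|_2\le B$, and

$$\kappa\|\Delta\|_2^2\le\Delta^TH\Delta\le\kappa^{-1}\|\Delta\|_2^2\quad\text{whenever }\|\Delta\|_1\le4\sqrt s\,\|\Delta\|_2.\tag{5}$$

These are population versions of the conditions of Wang and Kolar [2016], together with an $\ell_1$ bound at the endpoints. As in their analysis, sparsity concerns the $(2p-1)$-vector $\vartheta$.

The lower bound holds at every sequence of models $\theta=\theta^{(n)}$ with the following three properties.

**Assumption 1** (Interior point). *We have $\theta\in\mathcal M_n(B/2,2\kappa)$ and $\|\vartheta\|_0\le s/2$.*

**Assumption 2** (Least favorable direction). *We have $\|H^{-1}e_{ab}\|_1=O(1)$.*

**Assumption 3** (Spare nodes). *For every sequence of node sets $R$ of bounded size, there are sets $I$ disjoint from $R$ with $|I|/n^4\to\infty$ and*
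$$\max_{x,y}\big|2^{|I|}P_\theta(X_I=y\mid X_R=x)-1\big|=o(n^{-1/2}).$$

Section 4.3 verifies these for two broad families of graphs.

**Theorem 4** (Lower bound). *Suppose (2) and Assumptions 1–3 hold. Fix $\eta,\ell>0$, let $V_*=V_*(\theta)$, and put*
$$\mathcal N_n=\{\theta'\in\mathcal M_n(B,\kappa):\max_j\|\theta_j'-\theta_j\|_2\le\eta\}.$$

*(i) Every estimator satisfies*
$$\limsup_n\ \inf_{\theta'\in\mathcal N_n}P_{\theta'}\Big(|\widehat\theta_{ab}-\theta_{ab}'|\le\ell\sqrt{V_*/n}\Big)\le2\Phi(\ell)-1.$$

*(ii) If an interval is honest over $\mathcal N_n$ and has length at most $2\ell\sqrt{V_*/n}$ with $P_\theta$-probability tending to one, then $\ell\ge z_*$.*

Part (ii) is pointwise. It applies even to an interval designed to be short at the single model $\theta$.

**Theorem 5** (Attainability). *Under (2), the coverage of (4) tends to $1-\alpha$ uniformly over $\mathcal M_n(B,\kappa)$. Along any sequence in this class satisfying Assumption 2, $\widehat V-V_*\to0$ in probability.*

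Thus $V_*$ is the efficiency bound under Assumptions 1–3. We next compare it with the composite likelihood. Let $\rho$ be the supremum of the correlation between functions $u(X_a,Z)$ and $v(X_b,Z)$ that have conditional mean zero given $Z$. At a non-edge, $\rho=0$.

**Theorem 6** (Cost of composite likelihood). *In any model (1) with $\mathbb E\|T\|_2^2<\infty$, $H$ invertible and $\rho<1$,*
$$V_*\le V_{\rm CL}\le\frac{(3-\rho)^2}{8(1-\rho)}V_*,\qquad V_{\rm CL}\le V_{\rm Hess}\le\frac2{1-\rho}V_*.$$
*In particular, $V_{\rm CL}\le\frac98V_*$ at a non-edge. Over all Ising models with a given value of $\theta_{ab}$,*
$$\sup\frac{V_{\rm CL}}{V_*}=\Gamma(\theta_{ab}):=\frac{(e^{2|\theta_{ab}|}+2)^2}{4(e^{2|\theta_{ab}|}+1)}.$$

Consider a sequence as in Theorem 4 with $\theta_{ab}$ fixed. Suppose an honest interval is, with probability tending to one, at most $r$ times as long as the sandwich length $2z_*\sqrt{V_{\rm CL}/n}$. Theorems 4 and 6 give

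$$r\ge\Gamma(\theta_{ab})^{-1/2}.$$

By Theorem 5 and Section 4, this constant cannot be improved for any value of $\theta_{ab}$.

Theorem 4 rests on the next result. It says that an arbitrary interaction among boundedly many nodes can be imitated by a fully observed pairwise model.

**Proposition 7** (Imitation). *Let the Ising models $\theta$ satisfy Assumption 3. Let $|R|$ be bounded, let $\varphi:\{\pm1\}^R\to\mathbb R$ be bounded uniformly in $n$, and put $P^\varphi\propto e^{\varphi(x_R)}P_\theta$. There are random Ising models $\theta'$ on the same nodes with the following properties.*

*(i) $\mathrm{TV}\big(\mathbb E_{\theta'}P_{\theta'}^{\otimes n},(P^\varphi)^{\otimes n}\big)\to0$.*

*(ii) If $\|\varphi\|_\infty\to0$, then $\max_j\|\theta_j'-\theta_j\|_2\to0$ uniformly over the realizations of $\theta'$.*

*(iii) If $j\in R$ occurs in no monomial of degree at least three in the multilinear expansion of $\varphi$, then $\theta_j'-\theta_j$ consists of the coefficients of $\varphi$ that involve $j$.*

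Proofs are in the appendix, except for the sharpness of $\Gamma$, which is proved in Section 4.2.

## 4 Examples

We first express the variances as minimization problems. On the space of square-integrable $f$ with $\mathbb E[f\mid Z]=0$, define

$$Kf=2f-\mathbb E[f\mid X_a,Z]-\mathbb E[f\mid X_b,Z],\qquad\mathcal E(f)=\langle f,Kf\rangle.$$

Put $T^\circ=T-\mathbb E[T\mid Z]$. Then $H=\mathbb E[T^\circ T^{\circ T}]$, $\nabla L=-KT^\circ/2$ and $2Q=\mathbb E[T^\circ(KT^\circ)^T]$. On the affine space $\mathcal F=\{u^TT^\circ:u_{ab}=1\}$, let $g$ minimize $\|\cdot\|^2$ and let $f$ minimize $\mathcal E$. Their coefficient vectors are proportional to $H^{-1}e_{ab}$ and $Q^{-1}e_{ab}$, so

$$V_*=\frac1{\|g\|^2},\qquad V_{\rm CL}=\frac{\|Kf\|^2}{\mathcal E(f)^2},\qquad V_{\rm Hess}=\frac2{\mathcal E(f)}.\tag{6}$$

### 4.1 Distance from the Cramér–Rao Bound

Let $Z_1,\dots,Z_6$ be independent fair spins, $A_a=Z_1+Z_2+Z_3$ and $A_b=Z_4+Z_5+Z_6$. Given $Z$, let $X_a$ and $X_b$ be independent with means $\tanh(\beta A_a)$ and $\tanh(\beta A_b)$. The function $\log\cosh(\beta A_a)$ is even in three spins, hence quadratic. So this is an Ising model, and $\theta_{ab}=0$.

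Write
$$\tanh(\beta A_a)=\mu_1A_a+\mu_3Z_1Z_2Z_3,\qquad\mu_3=\tfrac14(\tanh3\beta-3\tanh\beta).$$
Let $\varepsilon_a=X_a-\tanh(\beta A_a)$, define $\varepsilon_b$ likewise, and put $\nu=\mathbb E\varepsilon_a^2$. The operator $K$ doubles $\varepsilon_a\varepsilon_b$ and fixes $\varepsilon_au(Z)$ and $\varepsilon_bu(Z)$. Orthogonality gives
$$f=g=\varepsilon_a\varepsilon_b+\mu_3\varepsilon_aZ_4Z_5Z_6+\mu_3\varepsilon_bZ_1Z_2Z_3.$$
Moreover, the quadratic $(X_a-\mu_1A_a)(X_b-\mu_1A_b)$ is orthogonal to every monomial of degree at most two except $X_aX_b$. It is therefore the efficient score in (1). We obtain

$$V_{\rm CR}=\frac1{(\nu+\mu_3^2)^2},\quad V_*=\frac1{\nu(\nu+2\mu_3^2)},\quad\frac{V_{\rm CL}}{V_*}=1+\frac{\nu\mu_3^2}{2(\nu+\mu_3^2)^2},\quad\frac{V_{\rm Hess}}{V_*}=\frac{\nu+2\mu_3^2}{\nu+\mu_3^2}.$$

As $\beta$ goes from $0$ to $\infty$, the pair $(\nu,\mu_3^2)$ moves continuously from $(1,0)$ to $(0,1/4)$. The factor $9/8$ is attained when $\nu=\mu_3^2$. As $\beta\to\infty$,
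$$V_{\rm CR}\to16,\qquad V_*\to\infty,\qquad V_{\rm CL}/V_*\to1,\qquad V_{\rm Hess}/V_*\to2.$$

For large $\beta$, composite likelihood is thus very inefficient on these eight nodes. Once many more than $n^4$ independent fair spins are added, its variance is almost optimal among honest procedures.

The example also shows that $V_{\rm Hess}$ need not equal $V_{\rm CL}$, so the standardization in Theorem 8 of Wang and Kolar [2016] needs a sandwich correction. Suppose an asymptotically normal estimator with variance $V_{\rm CL}$ is standardized by $V_{\rm Hess}$. By Theorem 6, its nominal 95% interval at a non-edge has limiting coverage between $0.95$ and $2\Phi(\sqrt2z_*)-1\approx0.994$. The non-edge coverages of double selection in their Table 2 run from $0.971$ to $0.993$.

### 4.2 Sharpness at Every Edge Weight

By flipping $X_a$ we may assume $\theta_{ab}\ge0$. Put $r=\tanh\theta_{ab}$, $y_a=(1-x_a)/2$ and $y_b=(1-x_b)/2$. Code four further spins as $z\in\{0,1\}^4$, and consider the tree model with density proportional to
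$$\exp\Big\{\theta_{ab}x_ax_b-5hy_b(z_1+z_2)-5hy_a(z_3+z_4)+h\sum_jz_j\Big\}.$$
We let $h\to\infty$. The marginal law $\pi$ of $z$ satisfies $\pi(z)\asymp\pi(0)e^{h\sum_jz_j}$.

The members of $\mathcal F$ are the conditionally centered versions of $4y_ay_b+\gamma_a(z)y_a+\gamma_b(z)y_b$, with $\gamma_a,\gamma_b$ affine. Let $f_0$ be the member with $\gamma_a=\gamma_b=0$. Given $z=0$, it equals $(x_ax_b-r)-(x_a+x_b)$. These two terms are eigenfunctions of $K$ with eigenvalues $2$ and $1-r$, and their squared norms are $1-r^2$ and $2(1+r)$. Hence, conditionally on $z=0$,
$$\|f_0\|^2=(1+r)(3-r),\qquad\mathcal E(f_0)=4(1-r^2),\qquad\|Kf_0\|^2=2(1-r^2)(3-r).$$

For $z\ne0$ we have $P(y_ay_b=1\mid z)=O(e^{-5h})$. These points therefore contribute $o(\pi(0))$ to the unconditional values of $\|f_0\|^2$ and $\mathcal E(f_0)$. Since $\mathcal E\le2\|\cdot\|^2$, both minimizers $f$ and $g$ have $\mathcal E=O(\pi(0))$.

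At $z\in\{1000,0100,1100\}$, the event $y_b=0$ has conditional probability bounded below, and so does the variance of $y_a$ given that event. Thus $\mathcal E\ge c\,\pi(z)\gamma_a(z)^2$, which forces $\gamma_a(z)\to0$ for both minimizers. Because $\gamma_a$ is affine,
$$\gamma_a(0)=\gamma_a(1000)+\gamma_a(0100)-\gamma_a(1100)\to0.$$
Similarly $\gamma_b(0)\to0$. Keep only $z=0$ in $\|Kf\|^2$ and $\|g\|^2$, and use $\mathcal E(f)\le\mathcal E(f_0)$. By (6),
$$\liminf_{h\to\infty}\frac{V_{\rm CL}}{V_*}\ge\frac{(3-r)^2}{8(1-r)}=\Gamma(\theta_{ab}).$$

### 4.3 Graphs That Satisfy the Assumptions

**Finite models with added noise.** Take any fixed Ising model and add independent fair spins, with $p/n^4\to\infty$. The matrices defining the four variances are block diagonal between old and new coordinates, so the variances do not change. The eigenvalues of $H$ stay bounded above and below, and $H^{-1}e_{ab}$ only acquires zeros. Assumptions 1–3 hold for suitable $B$ and $\kappa$. This covers both examples above.

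**Weakly dependent graphs.** Take zero fields, bounded degree and $\max_j\|\theta_j\|_1\le c_0$, where $c_0$ is a small absolute constant. We use two consequences of Dobrushin's condition [Georgii, 2011, Theorem 8.20 and Proposition 8.34].

First, conditioning on nodes at distance at least $d$ changes the mean of a spin by $O(c_0^d)$. If $p$ exceeds a suitable power of $n$, we can greedily choose $n^5$ nodes at distance at least $C\log n$ from each other and from $R$. The chain rule then gives Assumption 3.

Second, for any function $F$,
$$\sum_k|\mathrm{Cov}(F,X_k)|\le\frac1{2(1-c_0)}\sum_i\mathrm{osc}_i(F),$$
where $\mathrm{osc}_i$ is the largest change caused by flipping spin $i$. Apply this to $X_j$, to the entries of $\nabla^2\psi(D\vartheta)-\mathrm{Id}$, and to these entries times $X_j$. The last two kinds of function have size and total oscillation $O(c_0)$. Hence $H-\mathrm{Id}$ has absolute row sums $O(c_0)$, which gives Assumptions 1 and 2.

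## 5 Conclusion

Under Assumptions 1–3, the pairwise form of the rest of an Ising model contributes no usable first-order information about an edge. The efficiency bound is $V_*$, and composite likelihood misses it by at most the sharp factor $\Gamma(\theta_{ab})$.

The variance comparison holds for general exponential families, but the lower bound is proved only for Ising models. Its alternatives give large degrees to some nodes other than $a$ and $b$, so it does not cover classes in which every node is sparse. We do not know whether the exponent in $n^4$ can be reduced.

## Appendix

### A Proof of Proposition 7

**Step 1: one clique.** Let $M=n^2$. For $y\in\{\pm1\}^M$, put $S=\sum_ly_l$ and
$$\mu_\tau(y)\propto\exp\{S^2/(2M)+\tau S/M^{3/4}\},\qquad\Lambda_M(\tau)=\log\mathbb E_{\mu_0}e^{\tau S/M^{3/4}}.$$
Up to a factor depending only on $M$, the exponential defining $\mu_\tau$ equals
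$$\int\exp\{uS-M(u-\tau M^{-3/4})^2/2\}\,du.$$
Substitute $u=M^{-1/4}v$. This shows that $\mu_\tau$ can be generated in two stages. First draw $v$ with density proportional to $e^{\tau v-G_M(v)}$, where
$$G_M(v)=\sqrt M\,v^2/2-M\log\cosh(M^{-1/4}v).$$
Then draw independent spins with mean $\tanh(M^{-1/4}v)$. The same calculation gives
$$\Lambda_M(\tau)=-\frac{\tau^2}{2\sqrt M}+\log\frac{\int e^{\tau v-G_M(v)}dv}{\int e^{-G_M(v)}dv}.$$

Since $u^2/2-\log\cosh u\ge c\min(u^2,u^4)$, we have $G_M(v)\ge c\min(v^2,v^4)$. Also $G_M(v)\to v^4/12$. By dominated convergence, $\Lambda_M$ converges pointwise to the cumulant generating function $\Lambda$ of the density proportional to $e^{-v^4/12}$. On bounded sets of $\tau$, the convex functions $\Lambda_M$ are therefore uniformly Lipschitz. The same domination shows that $\mathbb Ev^2$ is uniformly bounded there.

The function $\Lambda$ is smooth, strictly convex and $O(1+|\tau|^{4/3})$. It is therefore not a polynomial, and for every $k$ there is $\tau_k^0$ with $\Lambda^{(k)}(\tau_k^0)\ne0$.

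**Step 2: representing $\varphi$.** We claim that, for large $n$,
$$\varphi(x_R)=q(x_R)+\sum_{j=1}^J\Lambda_M(\tau_j(x_R)),\tag{7}$$
where $q$ has degree at most two, the $\tau_j$ are affine, and $J$ and the coefficients of the $\tau_j$ are bounded.

For $A\subseteq R$ with $|A|=k\ge3$, let $F_M(w)$ be the coefficient of $\prod_{i\in A}x_i$ in
$$\Lambda_M\Big(\tau_k^0+w\sum_{i\in A}x_i\Big).\tag{8}$$
The function $F_M$ is continuous, $F_M(0)=0$, and $F_M(w)\to F(w)=\Lambda^{(k)}(\tau_k^0)w^k+O(w^{k+1})$. Fix $w_0$ such that $F\ne0$ on $(0,w_0]$.

For large $M$, every value in $[0,|F(w_0)|/2]$ equals $|F_M(w)|$ for some $w\le w_0$. We always choose the smallest such $w$. Negating one $x_i$ in (8) reverses the sign of the coefficient. Thus any bounded coefficient of $\prod_{i\in A}x_i$ can be removed by subtracting boundedly many functions of this form. The only other monomials affected are those on proper subsets of $A$. Treating the sets $A$ with nonzero coefficient in decreasing order of size proves (7).

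If a target coefficient tends to zero, then the chosen $w$ tends to zero, because $F$ does not vanish on $(0,w_0]$. All nonconstant coefficients of (8) are $O(w)$. By induction, $\|\varphi\|_\infty\to0$ implies that the nonconstant coefficients of $q$ tend to zero.

**Step 3: the model.** If $J=0$, then $P^\varphi$ is already an Ising model and we are done. Otherwise take $I$ from Assumption 3, and choose $J$ disjoint parts of it of size $N=\lfloor|I|/J\rfloor$. Independently for each $j$, let $I_j$ be a uniformly random $M$-subset of part $j$, and put $S_j=\sum_{l\in I_j}x_l$. Define
$$P_{\theta'}(x)\propto P_\theta(x)\exp\Big\{q(x_R)+\sum_j\Big[\frac{S_j^2}{2M}+\frac{\tau_j(x_R)S_j}{M^{3/4}}\Big]\Big\}.\tag{9}$$
The exponent is quadratic, so this is an Ising model.

The bracketed terms change the row of a clique member by $O(M^{-1/2})$ in Euclidean norm. They change the row of a node in $R$ by $O(M^{-1/4})$. Together with Step 2, this proves (ii). The $\tau_j$ involve only nodes that occur in monomials of $\varphi$ of degree at least three, which proves (iii).

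**Step 4: the cliques are undetectable.** Let $\bar P$ be obtained from $P_\theta$ by making $X_I$ exactly uniform given $X_R$. The law of $X_R$ and the conditional law of the remaining nodes given $(X_R,X_I)$ are kept.

The density ratio of $\bar P$ to $P_\theta$ is uniformly $1+o(n^{-1/2})$. This remains true after both are multiplied by the same positive function and renormalized. The squared Hellinger distance is then $o(1/n)$, so the $n$-fold products are $o(1)$ apart in total variation. We may therefore replace $P_\theta$ by $\bar P$ in both (9) and $P^\varphi$. Both reweightings depend only on $(x_R,x_I)$, so it suffices to compare these coordinates.

By (7), summing (9) over $x_I$ gives exactly the law of $X_R$ under $P^\varphi$. Given the $i$th observation of $X_R$, clique $j$ has law $\mu_{\tau_j(x_{i,R})}$. Generate it through a variable $v_{ij}$ as in Step 1. The observations of $X_R$ and the $v_{ij}$ are jointly independent of the sets $I_j$, and we condition on all of them.

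The parts are now independent. Put $m_{ij}=\tanh(M^{-1/4}v_{ij})$. The likelihood ratio of part $j$ with respect to fair spins is
$$\mathbb E_{I_j}\prod_{l\in I_j}\prod_{i=1}^n(1+m_{ij}x_{il}).$$
Let $\xi_j=M^{-1/2}\sum_iv_{ij}^2$, and let $I_j'$ be an independent copy of $I_j$. Under fair spins, the second moment of this ratio is
$$\mathbb E\Big[\prod_i(1+m_{ij}^2)\Big]^{|I_j\cap I_j'|}\le\mathbb E\,e^{\xi_j|I_j\cap I_j'|}\le\exp\Big\{\frac{M^2}N(e^{\xi_j}-1)\Big\}.$$
The last inequality uses that a hypergeometric moment generating function is bounded by the corresponding binomial one [Hoeffding, 1963, Theorem 4].

We have $\mathbb E\xi_j\le Cn/\sqrt M=C$ and $M^2/N=n^4/N\to0$. Hence the conditional $\chi^2$ divergence of each part tends to zero in probability. Total variation is bounded by one and is subadditive over the $J$ parts. Averaging over the conditioning variables proves (i). ∎

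### B Proof of Theorem 4

**Step 1: a direction involving few nodes.** We have $1\le V_*\le C$, because $H_{ab,ab}\le1$ and Assumption 2 holds. Put $d^*=H^{-1}e_{ab}/V_*$, so that $d^*_{ab}=1$. Fix an integer $k$.

For any vector $u$ there is a $k$-sparse $u_0$, supported within the support of $u$, with
$$\|u_0\|_1\le\|u\|_1,\qquad\mathbb E\|D(u-u_0)\|_2^2\le\|u\|_1^2/k.$$
This is Maurey's argument. Average $k$ independent vectors that equal $\|u\|_1\,\mathrm{sign}(u_j)e_j$ with probability $|u_j|/\|u\|_1$, and note that the columns of $D$ have unit norm.

Applying this to $\vartheta$ gives $\vartheta_0$. Applying it to $d^*-e_{ab}$ and adding back $e_{ab}$ gives a vector $d$ with $d_{ab}=1$. Define
$$W=(Dd)^T\{t-\nabla\psi(D\vartheta_0)\}.$$
This function is bounded and depends on at most $2k+2$ nodes. The nodes $a$ and $b$ occur in it only through the quadratic $d^TT$.

Since $Hd^*$ is proportional to $e_{ab}$,
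$$\mathbb E\,\mathrm{Var}(W\mid Z)=d^THd=V_*^{-1}+(d-d^*)^TH(d-d^*).$$
Also $\mathbb E[W\mid Z]=(Dd)^T\{\nabla\psi(D\vartheta)-\nabla\psi(D\vartheta_0)\}$. Because $\nabla^2\psi\preceq3\,\mathrm{Id}$, it follows that
$$V_*^{-1}\le\mathrm{Var}(W)\le V_*^{-1}+C/k.\tag{10}$$

**Step 2: the alternatives lie in $\mathcal N_n$.** Fix $h$, let $\delta=h/\sqrt n$, and put $P_h\propto e^{\delta W}P_\theta$. Apply Proposition 7 with $\varphi=\delta W$. By part (iii), the two-node parameter of $\theta'$ is $\vartheta+\delta d$, so $\theta_{ab}'=\theta_{ab}+\delta$. By part (ii) and Assumption 1, all conditions defining $\mathcal N_n$ other than (5) hold for large $n$.

To check (5), consider the statistic
$$\widehat H=\frac1n\sum_iD_i^T\nabla^2\psi\big(D_i(\vartheta+\delta d)\big)D_i.$$
Let $\epsilon_n=4\sqrt{\log p/n}$. For independent observations from any law, Hoeffding's inequality gives $\|\widehat H-\mathbb E\widehat H\|_{\max}\le\epsilon_n$ with probability at least $1-8p^{-6}$. The expectation is $H(\theta')$ under $P_{\theta'}$. Under $P_h$ it is $H(\theta)+O(\delta)$ entrywise.

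By part (i), the event $\|\widehat H-H(\theta)\|_{\max}\le2\epsilon_n$ therefore has probability tending to one under the mixture. So $\|H(\theta')-H(\theta)\|_{\max}\le3\epsilon_n$ with probability tending to one over $\theta'$. On the cone in (5), this changes $\Delta^TH\Delta$ by at most $48s\epsilon_n\|\Delta\|_2^2=o(\|\Delta\|_2^2)$.

Thus $\theta'\in\mathcal N_n$ with probability tending to one. Consequently, any coverage guarantee over $\mathcal N_n$ holds, up to $o(1)$, under $P_h^{\otimes n}$ with target $\theta_{ab}+h/\sqrt n$.

**Step 3: testing along a grid.** From any subsequence, pass to a further one on which $V_*\to V$ and $\mathrm{Var}(W)\to\sigma^2$. Since $W$ is bounded,
$$\log\frac{dP_h^{\otimes n}}{dP_0^{\otimes n}}=\frac h{\sqrt n}\sum_i(W_i-\mathbb EW)-\frac{h^2\sigma^2}2+o(1).$$
By the central limit theorem, these likelihood ratios converge jointly to lognormal variables of mean one, and so they are uniformly integrable. Hence $P_h^{\otimes n}$ is contiguous to $P_0^{\otimes n}$, and
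$$\mathrm{TV}(P_h^{\otimes n},P_{h'}^{\otimes n})\to2\Phi(\sigma|h-h'|/2)-1.$$

Take $\ell'>\ell$ and $h_j=2j\ell'\sqrt V$ for $j=0,\dots,m$. Any densities satisfy $\max_jp_j\le p_0+\sum_{j\ge1}(p_j-p_{j-1})_+$. For disjoint events $E_j$, this gives
$$\frac1{m+1}\sum_{j=0}^mP_{h_j}^{\otimes n}(E_j)\le\frac1{m+1}+2\Phi(\ell'\sigma\sqrt V)-1+o(1).\tag{11}$$

For (i), let $E_j$ be the event that the estimator is within $\ell\sqrt{V_*/n}$ of $\theta_{ab}+h_j/\sqrt n$. For (ii), let $E_j$ be the event that the interval contains this point and has length at most $2\ell\sqrt{V_*/n}$. In each case the events are disjoint for large $n$.

By Step 2, the left side of (11) is at least the infimum in (i), minus $o(1)$. In case (ii), Step 2 and contiguity show that it is at least $1-\alpha-o(1)$. By (10), $\sigma^2V\le1+C/k$. Letting $m\to\infty$, $\ell'\downarrow\ell$ and $k\to\infty$ proves both claims. ∎

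### C Proof of Theorem 5

Until the last step, all bounds are uniform over $\mathcal M_n(B,\kappa)$. For $\|u\|_1\le B$ we have $c\,\mathrm{Id}\preceq\nabla^2\psi(Du)\preceq3\,\mathrm{Id}$, and the third derivatives of $\psi$ are bounded. Put $\Delta=\widetilde\vartheta-\vartheta$, $\Sigma_i=\nabla^2\psi(D_i\vartheta)$ and $U=\mathbb E[D^TD]\succeq H/3$.

**Pilot estimate.** By Hoeffding's inequality, two events hold with probability tending to one. The gradient of the pilot loss at $\vartheta$ has sup-norm at most $\lambda/2$. In each subsample, the average of $D_i^TD_i$ is within $\lambda$ of $U$ entrywise.

Comparing the objective at $\widetilde\vartheta$ and $\vartheta$ then gives $\|\Delta\|_1\le4\sqrt s\|\Delta\|_2$ and
$$c\,(\Delta^TU\Delta-\lambda\|\Delta\|_1^2)\le\tfrac32\lambda\sqrt s\,\|\Delta\|_2.$$
Since $s\lambda\to0$, condition (5) yields
$$\|\Delta\|_1\le Cs\lambda,\qquad\mathbb E_1\|D_i\Delta\|_2^2\le\Delta^TU\Delta+\lambda\|\Delta\|_1^2\le Cs\lambda^2.$$
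In particular, $\max_i\|\widetilde\Sigma_i-\Sigma_i\|_{\max}\to0$.

**Coverage.** Expanding $\nabla\psi$ at $D_i\widetilde\vartheta$ gives
$$\check\theta_{ab}-\theta_{ab}=\mathbb E_1\big[w_i^T\{t_i-\nabla\psi(D_i\vartheta)\}\big]+\big(e_{ab}-\mathbb E_1[D_i^T\widetilde\Sigma_iw_i]\big)^T\Delta+O(\omega s\lambda^2).$$
The last two terms are $O(\omega^2s\log p/n)=o(n^{-1/2})$.

Condition on the pilot sample and all the $Z_i$. The first term is then an average of independent centered variables bounded by $C\omega$. Their average variance is $\mathbb E_1[w_i^T\Sigma_iw_i]=(1+o(1))\widehat V$. The $ab$ coordinate of the constraint in (3) and the Cauchy–Schwarz inequality give $\widehat V\ge(1-\lambda)^2$. The Berry–Esseen error is therefore $O(\omega/\sqrt n)=o(1)$, which proves uniform coverage.

**Length.** Let $u^*=H^{-1}e_{ab}$, which is bounded in $\ell_1$ by Assumption 2. The weights $w_i=\widetilde\Sigma_i^{-1}\Sigma_iD_iu^*$ are bounded. For them, $\mathbb E_1[D_i^T\widetilde\Sigma_iw_i]$ is an average of independent vectors with bounded entries and mean $Hu^*=e_{ab}$. Its sup-norm error is $O_P(\sqrt{\log p/n})=o_P(\lambda)$. So these weights are feasible with probability tending to one, and their objective is $V_*+o_P(1)$.

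Conversely, every feasible choice satisfies
$$\mathbb E_1[w_i^T\widetilde\Sigma_iw_i]\ge2u^{*T}\mathbb E_1[D_i^T\widetilde\Sigma_iw_i]-u^{*T}\mathbb E_1[D_i^T\widetilde\Sigma_iD_i]u^*=V_*-o_P(1).\qquad∎$$

### D Proof of Theorem 6

**The spectrum of $K$.** Let $\mathbb E[F\mid Z]=0$, and put $u=\mathbb E[F\mid X_a,Z]$ and $v=\mathbb E[F\mid X_b,Z]$. Then
$$\langle F,u+v\rangle=\|u\|^2+\|v\|^2,\qquad\|u+v\|^2\le(1+\rho)(\|u\|^2+\|v\|^2).$$
The Cauchy–Schwarz inequality gives $0\le\langle F,u+v\rangle\le(1+\rho)\|F\|^2$. Thus $K$ is self-adjoint with spectrum in $[1-\rho,2]$.

**The inequalities.** Let $f$ and $g$ be as in (6). The first-order condition for $f$ gives $\mathcal E(f)=\langle g,Kf\rangle\le\|g\|\|Kf\|$, so $V_*\le V_{\rm CL}$. From $K^2\preceq2K$ we get $V_{\rm CL}\le V_{\rm Hess}$. From $\mathcal E(f)\ge(1-\rho)\|f\|^2\ge(1-\rho)\|g\|^2$ we get $V_{\rm Hess}\le2V_*/(1-\rho)$.

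Next, $(2-K)(K-1+\rho)\succeq0$ implies
$$(3-\rho)\,\mathcal E(f)\ge\|Kf\|^2+2(1-\rho)\|f\|^2\ge2\sqrt{2(1-\rho)}\,\|Kf\|\,\|g\|.$$
Squaring and using (6) gives the upper bound on $V_{\rm CL}/V_*$.

**Ising models.** Let $p_{\pm\pm}$ be the conditional probabilities of $(X_a,X_b)$ given $Z$. Put $r_1=\sqrt{p_{++}p_{--}}$ and $r_2=\sqrt{p_{+-}p_{-+}}$, so that $r_1/r_2=e^{2\theta_{ab}}$. The conditional covariance is $4(r_1^2-r_2^2)$. By the Cauchy–Schwarz inequality, each conditional variance is at least $4(r_1+r_2)^2$. The conditional correlation is therefore at most $|r_1-r_2|/(r_1+r_2)=\tanh|\theta_{ab}|$ in absolute value.

Every function of one spin is affine, so $\rho\le\tanh|\theta_{ab}|$. The function $(3-\rho)^2/\{8(1-\rho)\}$ increases on $[0,1)$ and equals $\Gamma(\theta_{ab})$ at $\rho=\tanh|\theta_{ab}|$. Section 4.2 supplies the matching examples. ∎
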